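# Time-Uniform Accuracy of Convolution Weights for Parameter Estimation: Rigidity and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The convolution particle filter weights each particle by comparing a simulated observation with the real one. We study the resulting error in the posterior of a static parameter when the number of particles is infinite, the observation bandwidth $h$ is fixed, and time grows. Observations lie on a $q$-dimensional torus, and models are smooth, uniformly mixing and identifiable.

We first consider fixed weighting rules that ignore the past and use one simulation per particle. Such a rule either gives the exact likelihood of a degraded observation or, in some model, sends the filter to the same point whatever the true parameter. Rules of the first kind with effective sample fraction $h^q$ have a long-run $L^1$ error at least of order $h$ in a von Mises model.

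We then construct two filters with error $O(h^2)$ uniformly in time. One, for conditionally independent observations, perturbs the observation separately for each resampled particle. The other, for hidden Markov models, combines two antithetic runs. With one simulation per particle and the same effective sample fraction, no nonnegative weights improve this order.

## Index Terms

Approximate Bayesian computation, Convolution particle filter, Hidden Markov models, Lower bounds, Parameter estimation.

## I. INTRODUCTION

Let a Markov process $X_k$ be observed through a process $Y_k$, and let their law depend on an unknown constant $\theta$. Suppose that the system can be simulated but that its likelihood cannot be evaluated.

Campillo and Rossi [2], building on [8], [12], approximate the posterior of $(X_k,\theta)$ by the convolution particle filter. Each particle simulates an observation $y$ and receives the weight $K_h(Y_k-y)$. Their convergence theorems hold at a fixed time $k$, as the number of particles grows and $h\to0$. A small $h$ is expensive, since only a fraction of order $h^q$ of the particles carries weight. A parameter, moreover, is learned over many observations. We therefore ask what accuracy a given bandwidth can deliver *at all times*.

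Two approaches have been analyzed in approximate Bayesian computation (ABC):

- (i) The weight is used as it stands. For fixed data the error is of order $h^2$ [1]. As data accumulate, the posterior in general concentrates at a wrong value [5], [6].
- (ii) Noise with law $K_h$ is first added to the observation. This is noisy ABC [6], [9], see also [16]. It is consistent and loses $O(h^2)$ of the Fisher information [6]. A loss of order $h^2$ displaces the posterior by order $h$ standard deviations.

We prove a converse to (ii): a fixed rule that does not amount to exact inference from degraded data fails completely in some model (Theorem 1). Using more simulations per particle does not rescue continuous positive weights (Theorem 2). We then obtain the order $h^2$ uniformly in time (Theorem 3), and show that the orders $h$ and $h^2$ are optimal in their respective classes (Theorem 4). To our knowledge, the converse and the time-uniform order $h^2$ are new.

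All these results concern the infinite-particle limit, under the assumptions of Section II. The effect of adding noise to the parameter particles is a separate question, studied for instance in [3], [4].

Sections II and III define the models and the filters. Section IV treats fixed rules, Section V proves the upper bounds, and Section VI proves the lower bounds on a case study.

## II. PROBLEM STATEMENT

Observations are vectors of angles, such as bearings, in $\mathbb T=(\mathbb R/2\pi\mathbb Z)^q$. A probability density function (pdf) on $\mathbb T$ is taken with respect to the uniform probability $dy$, and $\langle f,g\rangle=\int fg\,dy$. The parameter lies in $\Theta=[-1,1]^p$. Its prior pdf $\rho$ is bounded above and below by positive constants.

Given $\theta=\vartheta$, the system is a hidden Markov model with initial law $\mu_0$, transition pdf $m_k(x'|x,\vartheta)$ with respect to a probability measure $\nu$, and emission pdf $\Psi_k(y|x,\vartheta)$. Let $\ell_k(\vartheta)$ be the log-likelihood of $Y_{1:k}$ and $\pi_k\propto\rho\, e^{\ell_k}$ the posterior of the parameter. We write $\mathbb E_\theta$ for expectation given the true parameter.

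The model is *regular* if:

- **(R1)** $\log m_k$ is $C^\infty$ in $\vartheta$, and $\log\Psi_k$ is $C^\infty$ in $(y,\vartheta)$. These functions and each of these derivatives are bounded, uniformly in $k$ and in all arguments.
- **(R2)** For some $c_0,C_0>0$ and all $k,\theta,\vartheta$,
$$\mathbb E_\theta[\ell_k(\theta)-\ell_k(\vartheta)]\ge(c_0k-C_0)\,|\vartheta-\theta|^2 .$$

The model is *static* if the emission pdf does not depend on $x$. We then denote it by $\Psi_{k,\vartheta}$. Models with independent hidden states reduce to this form, as do noise-free dynamics whose initial condition is part of $\theta$.

For a random approximation $\tilde\pi_k$ of $\pi_k$, with $\theta\sim\rho$, let
$$\mathcal E_k(\tilde\pi)\stackrel{\text{def}}{=}\mathbb E\,\|\tilde\pi_k-\pi_k\|_1\in[0,2].$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the model and the kernel.

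## III. THE CONVOLUTION WEIGHTS

### A. Weighted filters

At time $k$, each of $N$ particles moves according to $m_k$, draws $y_k^i$ from $\Psi_k$, and receives a weight $w_k(y_k^i)\ge0$. The particles are then resampled. We normalize $w_k$ to be a pdf on $\mathbb T$. We omit the smoothing in $(x,\vartheta)$ used in [2], whose bandwidth vanishes as $N\to\infty$.

For bounded weights and fixed $k$, the law of large numbers for particle systems [7] identifies the limiting law of the parameter particles as
$$\pi_k^w(\vartheta)\propto\rho(\vartheta)\int\mu_0(dx_0)\prod_{j=1}^k m_j(x_j|x_{j-1},\vartheta)\,\langle w_j,\Psi_j(\cdot|x_j,\vartheta)\rangle\,\nu(dx_j).\tag{1}$$
We take (1) as the definition of the *weighted filter*. In a static model it is proportional to $\rho(\vartheta)\prod_j\langle w_j,\Psi_{j,\vartheta}\rangle$.

The cost of a weight is measured by its *effective sample fraction*
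$$e(w)\stackrel{\text{def}}{=}1/\langle w,w\rangle\in[0,1].$$
If the simulated observations have pdf $g$, the usual effective sample size divided by $N$ tends to $\langle w,g\rangle^2/\langle w^2,g\rangle$. Under (R1), this is within constant factors of $e(w)$.

### B. Four filters

Let $K$ be a continuous, symmetric, compactly supported pdf on $\mathbb R^q$. Let $\zeta_k$ be i.i.d. with pdf $K$, independent of the system. For $0<h\le1$, let $K_h$ be the pdf of $h\zeta_k$ on $\mathbb T$.

The *plain filter* uses the weight of [2], $w_k=K_h(Y_k-\cdot)$.

The *noisy filter* $\pi_k^+$ uses the weight of [6], [9], $w_k=K_h(Y_k+h\zeta_k-\cdot)$.

The *antithetic filter* is proportional to $(\pi_k^+\pi_k^-)^{1/2}$, where $\pi_k^-$ is the noisy filter run with $-\zeta_1,-\zeta_2,\dots$. This applies antithetic variates [10] to the log-posterior.

The *balanced filter*, for static models, is given in Table I. It perturbs the observation independently for each new particle.

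---

initialization: $\vartheta_0^i\sim\rho$ for $i=1:N$

**for** $k=1,2,\dots$ **do**

- $y_k^i\sim\Psi_{k,\vartheta_{k-1}^i}$ for $i=1:N$ {simulation}
- $s_k^i\sim K_h(\cdot-Y_k)$ independently for $i=1:N$ {perturbation}
- for $i=1:N$, draw $j$ with probability proportional to $K_h(s_k^i-y_k^j)$, or uniformly if all these numbers vanish, and set $\vartheta_k^i=\vartheta_{k-1}^j$ {resampling}

**end for**

TABLE I. THE BALANCED CONVOLUTION PARTICLE FILTER.

---

Let $g_k=\int\Psi_{k,\vartheta}\,\pi^w_{k-1}(\vartheta)\,d\vartheta$. When the empirical law of the $y_k^j$ converges weakly to $g_k$, the average $N^{-1}\sum_jK_h(s-y_k^j)$ converges uniformly in $s$ to $(K_h*g_k)(s)\ge c$. By induction on $k$, the limit of Table I is therefore (1) with
$$w_k(y)\propto\int\frac{K_h(s-Y_k)\,K_h(s-y)}{(K_h*g_k)(s)}\,ds.\tag{2}$$

### C. Comments

None of these filters evaluates the likelihood. In a regular model all their weights are bounded by $Ch^{-q}$, so
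$$e(w_k)\ge c\,h^q.\tag{3}$$

As a function of $(Y_k,y)$, the right side of (2) is doubly stochastic with respect to $g_k$. It is the transition kernel of a data augmentation sampler [15]. Smoothing with it leaves the predicted observation law unchanged. For this reason the bias of each update disappears as the parameter is learned, although $h$ stays fixed.

## IV. RIGIDITY OF FIXED RULES

A *fixed rule* has the form $w_k=W(Y_k,U_k,\cdot)$, where $W$ is measurable and the $U_k$ are i.i.d. auxiliary variables independent of the system. No smoothness or convolution structure is required.

Put $w=W(Y,U,\cdot)$, with $Y$ uniform on $\mathbb T$ and independent of $U$. Adapting a term from [9], we call the rule *calibrated* if the conditional pdf of $Y$ given the random function $w$ is $w$ itself.

The noisy rule is calibrated. So is the normalized indicator of the cell of a finite partition that contains $Y$. The plain rule is not calibrated for any kernel, unless $K_h$ is constant. Indeed, if $K_h$ has a nonzero Fourier coefficient at some $n\ne0$, then $w$ determines $e^{in\cdot Y}$ and so confines $Y$ to a null set.

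We say that a rule *fails* if there is a regular static model, with $p=1$ and i.i.d. observations, in which the filter converges weakly to the point mass at $1$, almost surely, for **every** true value of $\theta$. Since the exact posterior is consistent in a regular model, the error $\mathcal E_k$ then tends to $2$.

*Theorem 1:* If a fixed rule is calibrated, then in every regular model $\pi_k^w$ is the exact posterior of $\theta$ given $w_1,\dots,w_k$. Every other fixed rule fails.

One might try to correct the bias by simulating $M$ observations per particle and using a weight $V(Y_k;y^1,\dots,y^M)$. In a static model the limiting filter is then proportional to
$$\rho(\vartheta)\prod_jV(Y_j;\Psi_{j,\vartheta}),\qquad V(y;P)\stackrel{\text{def}}{=}\int V(y;\cdot)\,dP^{\otimes M}.$$

*Theorem 2:* Let $M\ge1$ and let $V:\mathbb T^{1+M}\to(0,\infty)$ be continuous. Either $V(y;P)$ does not depend on $P$, so that the filter stays equal to the prior, or the rule fails.

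*Proof of Theorem 1:* If the rule is calibrated, then for every bounded pdf $g$ and bounded measurable $\Phi$,
$$\mathbb E[g(Y)\Phi(w)]=\mathbb E[\langle w,g\rangle\Phi(w)].$$
Thus $\langle w_j,\Psi_j(\cdot|x,\vartheta)\rangle$ is the emission density of $w_j$ with respect to the law of $w$, and (1) is Bayes' formula.

For the converse, list the nonconstant real trigonometric monomials as $t_1,t_2,\dots$. Fix $n$ and put
$$t=(t_1,\dots,t_n),\qquad T=t(Y),\qquad F=\langle w,t\rangle,\qquad D=T-F.$$
For $a,a'$ in the open set $\mathcal A=\{a\in\mathbb R^n:\sup|a\cdot t|<1/2\}$, define the continuous function
$$B(a,a')\stackrel{\text{def}}{=}\mathbb E\left[\frac{1+a\cdot T}{1+a'\cdot F}\,F\right].$$

Suppose that $B(a,a)\neq0$ for some $n$ and $a$. Take for $b$ a positive multiple of $B(a,a)$, so small that $a+\theta b\in\mathcal A$ and $b\cdot B(a+\theta b,a+b)>0$ for all $|\theta|\le1$. The model $\Psi_\vartheta=1+(a+\vartheta b)\cdot t$ is regular, with (R2) following from Pinsker's inequality. In this model,
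$$\log(\pi_k^w/\rho)(\vartheta)=\text{const}+\sum_{j\le k}\log\big(1+(a+\vartheta b)\cdot\langle w_j,t\rangle\big).$$
This function is concave. Its derivative at $\vartheta=1$, divided by $k$, converges almost surely to $b\cdot B(a+\theta b,a+b)>0$. Its slope therefore tends to $+\infty$ uniformly on $[-1,1]$, and the rule fails.

Suppose instead that $B(a,a)=0$ for all $n$ and $a$. Taking $a=0$ gives $\mathbb EF=0$, hence $\mathbb ED=0$. Then
$$0=B(a,a)=\mathbb E\left[\frac{a\cdot D}{1+a\cdot F}F\right]=\sum_{r\ge0}(-1)^r\,\mathbb E[(a\cdot D)(a\cdot F)^rF].$$
The terms are homogeneous in $a$ of distinct degrees, so
$$\mathbb E[(a\cdot D)(a\cdot F)^rF]=0\qquad(r\ge0,\ a\in\mathbb R^n).\tag{4}$$
Taking the scalar product with $a$ gives $\mathbb E[(a\cdot D)(a\cdot F)^{r+1}]=0$. We differentiate this identity in $a$, as in the gradient representation of proper scoring rules [14]:
$$\mathbb E[D\,(a\cdot F)^{r+1}]+(r+1)\,\mathbb E[(a\cdot D)(a\cdot F)^rF]=0.$$
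By (4), the first term vanishes. Powers of linear forms span all polynomials and $F$ is bounded, so $\mathbb E[D|F]=0$.

The Fourier coefficients of $w$ determine $w$. Letting $n\to\infty$ gives $\mathbb E[t_i(Y)|w]=\langle w,t_i\rangle$ for every $i$. The conditional law of $Y$ has the same Fourier coefficients as $w$, so the rule is calibrated. ∎

*Proof of Theorem 2:* For probability measures $P,Q$ on $\mathbb T$, put $P_s=(1-s)P+sQ$ and
$$\beta(s,s')\stackrel{\text{def}}{=}\int\partial_{s'}\log V(y;P_{s'})\,P_s(dy).$$
This is jointly continuous in $s,s'\in[0,1]$ and in $P,Q$ for the weak topology.

Suppose that $\beta(s,s)\ne0$ for some $P,Q$ and $s\in(0,1)$. By continuity we may take $P,Q$ with smooth positive pdf's, necessarily distinct. Choose a closed interval $I$ around $s$ such that $\beta$ does not vanish on $I^2$. In the regular model $(P_{s'})_{s'\in I}$, the uniform law of large numbers shows that the slope of $\sum_{j\le k}\log V(Y_j;P_{s'})$ diverges uniformly on $I$, with the sign of $\beta$. After an affine change of parameter, the rule fails.

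Otherwise $\beta(s,s)$ always vanishes. We use a residue argument, of a kind familiar from the study of rational maximum likelihood estimators [11]. Fix probability vectors $a,b\in(0,1)^n$. For $\mathbf y\in\mathbb T^n$, let
$$P=\sum_ia_i\delta_{y_i},\qquad Q=\sum_ib_i\delta_{y_i},\qquad R_i(s)=V(y_i;P_s).$$
Each $R_i$ is a polynomial of degree at most $M$, positive on $[0,1]$, with coefficients continuous in $\mathbf y$. We have
$$\sum_i\big((1-s)a_i+sb_i\big)\frac{R_i'(s)}{R_i(s)}=0$$
on $(0,1)$, hence as an identity of rational functions.

Let $z\in\mathbb C$ be a root of some $R_i$, and let $\kappa_i\in\{0,\dots,M\}$ be its multiplicity in each $R_i$. The residue at $z$ gives
$$\sum_i\kappa_ia_i+z\sum_i\kappa_i(b_i-a_i)=0.$$
Since $\sum_i\kappa_ia_i>0$, each vector $\kappa$ allows at most one $z$. All roots thus lie in a finite set $Z$ that does not depend on $\mathbf y$.

Consider the set of $\mathbf y$ for which all the $R_i$ are constant. It is closed and contains the diagonal. It is also open, being the set where no $R_i$ vanishes on $Z$. By connectedness it is all of $\mathbb T^n$, so $V(y_1;P)=V(y_1;Q)$. As $n,a,b,\mathbf y$ vary, the triples $(y_1,P,Q)$ are dense. Hence $V(y;P)$ does not depend on $P$. ∎

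## V. CONVERGENCE UNIFORMLY IN TIME

*Theorem 3:* Let the model be regular and let $K$ be as in Section III-B. There are $h_0,C>0$ such that, for all $h\le h_0$,
$$\sup_{k\ge1}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\tilde\pi_k-\pi_k\|_1\le C\,h^2$$
for the antithetic filter and, if the model is static, for the balanced filter. For the noisy filter the bound holds with $Ch$ in place of $Ch^2$. In all three cases,
$$\mathbb E_\theta\int|\vartheta-\theta|^2\,\tilde\pi_k(\vartheta)\,d\vartheta\le C/k.$$

The statement on the noisy filter is a nonasymptotic counterpart of [5], [6], included for comparison.

The proof uses two lemmas. Fix $\theta$, let $\|\cdot\|_2$ be the norm of $L^2(\mathbb P_\theta)$, and let $\nabla$ act on $\vartheta$. For $|\tau|\le1$, let $L_k(\vartheta,\tau)$ be the exact log-likelihood of the perturbed data $(Y_j+\tau\zeta_j)_{j\le k}$. Explicitly,
$$L_k=\log\int e^{H_1+\dots+H_k}\,\mu_0(dx_0)\,\nu(dx_1)\cdots\nu(dx_k),$$
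$$H_j=\log m_j(x_j|x_{j-1},\vartheta)+\log\int K(z)\,\Psi_j(Y_j+\tau\zeta_j-\tau z\,|\,x_j,\vartheta)\,dz.$$
Then $L_k(\cdot,0)=\ell_k$ and $\pi_k^\pm\propto\rho\,e^{L_k(\cdot,\pm h)}$. Since a score has mean zero,
$$\mathbb E_\theta\nabla L_k(\theta,\tau)=0.\tag{5}$$

*Lemma 1:* Each partial derivative $\partial L_k$ in $(\vartheta,\tau)$, of a given order at least one, satisfies $|\partial L_k|\le Ck$ and $\operatorname{Var}_\theta(\partial L_k)\le Ck$, uniformly in $(\theta,\vartheta,\tau)$.

*Proof:* We use the classical cumulant method for mixing chains [13]. Let $\zeta_j$ range over a ball containing the support of $K$. By (R1), $H_j$ and its derivatives in $(\vartheta,\tau,Y_j,\zeta_j)$ are bounded.

Under the probability proportional to $e^{\sum H_j}$, the sequence $(x_j)$ is a Markov chain. Its transition pdf is proportional to $e^{H_j(x,x')}b_j(x')$ for some positive function $b_j$. It is therefore at least $c\,b_j(x')/\int b_j\,d\nu$, which does not depend on $x$. Hence, for some $\lambda<1$, the joint law of $(x_j)_{j\le i}$ and $(x_j)_{j\ge i+n}$ is within $\lambda^n$ of the product of its marginals in total variation.

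Consider a joint cumulant of $r$ bounded functions of the pairs $(x_{j_1-1},x_{j_1}),\dots,(x_{j_r-1},x_{j_r})$. It is a polynomial in mixed moments, and it vanishes if the variables split into two independent groups. It is thus at most $C\lambda^n$ in modulus, where $n$ is the largest gap between consecutive ordered indices. If one index is fixed, there are at most $(2rn+1)^{r-1}$ tuples with largest gap $n$. The sum over the other indices is therefore bounded.

A derivative of $L_k$ is a finite sum of joint cumulants of derivatives of $\sum_jH_j$, with one term for each partition of the differentiations. This gives $|\partial L_k|\le Ck$. A further derivative in $Y_j$ or $\zeta_j$ fixes one index at $j$, so it is bounded by $C$. Changing one pair $(Y_j,\zeta_j)$ thus changes $\partial L_k$ by at most $C$.

Under $\mathbb P_\theta$, $(X_j,Y_j,\zeta_j)$ is a Markov chain. Since $m_j\ge c$, two copies that differ at time $j$ can be coupled to agree from a later time on, with bounded expected delay. The Doob martingale of $\partial L_k$ along this chain therefore has bounded increments, which gives the variance bound. ∎

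*Lemma 2:* Let $\tilde\pi_0=\rho$ and $\tilde\pi_k\propto\pi_ke^{\Delta_k}$, where the $\Delta_k$ are random $C^2$ functions. Put $r_k^2=\int|\vartheta-\theta|^2\tilde\pi_k\,d\vartheta$. Suppose that for all $k\ge1$,
$$\sup_\Theta|\nabla^2\Delta_k|\le\delta k,\qquad\|\nabla\Delta_k(\theta)\|_2\le\delta\Big(\sqrt k+\sum_{j<k}\|r_j\|_2\Big).\tag{6}$$
If $\delta$ is below a constant depending only on the model, then $\|r_k\|_2\le Ck^{-1/2}$ and $\mathbb E_\theta\|\tilde\pi_k-\pi_k\|_1\le C\delta$.

*Proof:* We may assume $\Delta_k(\theta)=0$. With $u=\vartheta-\theta$ and $G_k=|\nabla\Delta_k(\theta)|$,
$$|\Delta_k|\le G_k|u|+\delta k|u|^2.\tag{7}$$
Let $Z_k=\sup_\Theta|\nabla\ell_k-\mathbb E_\theta\nabla\ell_k|$. The Sobolev embedding $H^p(\Theta)\subset C(\Theta)$ and Lemma 1 give $\|Z_k\|_2\le C\sqrt k$. By (5) and Lemma 1, the left side of (R2) is at most $Ck|u|^2$.

Put $v=\sqrt k\,u$, $a=(Z_k+G_k)/\sqrt k$, $c_1=c_0/2$ and $\phi=\ell_k-\ell_k(\theta)+\Delta_k$. For $\delta\le c_1$,
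$$-C|v|^2-a|v|\le\phi\le-c_1|v|^2+a|v|+C.$$
The range of $v$ contains an orthant of the unit ball, so $\int e^\phi dv\ge ce^{-a}$. For $|v|>1+4a/c_1$ we have $\phi+a\le C-c_1|v|^2/2$. Splitting the integral at this radius gives
$$kr_k^2\le(1+4a/c_1)^2+C.$$
With (6), this yields
$$\|r_k\|_2\le C_2k^{-1/2}+C_2\delta\,k^{-1}\sum_{j<k}\|r_j\|_2.$$
Take $C_3=\max(2\sqrt p,\,3C_2)$ and $\delta\le1/(6C_2)$. Since $r_0\le2\sqrt p$ and $\sum_{j<k}(j+1)^{-1/2}\le2\sqrt k$, induction gives $\|r_k\|_2\le C_3(k+1)^{-1/2}$. It follows that $\|G_k\|_2\le C\delta\sqrt k$. The case $\Delta_k=0$ gives the same bound on the radius of $\pi_k$.

Write $\tilde\pi_k=\pi_ke^{\Delta_k-\gamma}$. Nonnegativity of the two Kullback–Leibler divergences gives $\int\Delta_k\pi_k\le\gamma\le\int\Delta_k\tilde\pi_k$. Since $|e^x-1|\le|x|(1+e^x)$,
$$\|\tilde\pi_k-\pi_k\|_1\le\int|\Delta_k-\gamma|(\pi_k+\tilde\pi_k)\le3\int|\Delta_k|(\pi_k+\tilde\pi_k).$$
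By (7) and the Cauchy–Schwarz inequality, the right side has expectation at most $C\delta$. ∎

*Proof of Theorem 3:* For the noisy and antithetic filters we take, respectively,
$$\Delta_k=L_k(\cdot,h)-L_k(\cdot,0)=\int_0^h\partial_\tau L_k\,d\tau,$$
$$\Delta_k=\frac{L_k(\cdot,h)+L_k(\cdot,-h)}2-L_k(\cdot,0)=\frac12\int_{-h}^h(h-|\tau|)\,\partial_\tau^2L_k\,d\tau.$$
In both cases $\nabla\Delta_k(\theta)$ is centered, by (5). Lemma 1 and Minkowski's inequality give (6), with $\delta=Ch$ and $\delta=Ch^2$ respectively.

For the balanced filter, define the linear operator
$$A_j\varphi\stackrel{\text{def}}{=}g_j\cdot K_h*\left(\frac{K_h*\varphi}{K_h*g_j}\right),$$
which depends only on $Y_{1:j-1}$. It satisfies
$$A_jg_j=g_j,\qquad\int A_j\varphi\,dy=\int\varphi\,dy,\qquad\|A_j\varphi-\varphi\|_\infty\le Ch^2\|\varphi\|_{C^2}.\tag{8}$$
The first identity is immediate, and the second follows from the symmetry of $K_h$. Symmetry also gives $\|K_h*\chi-\chi\|_\infty\le Ch^2\|\chi\|_{C^2}$ for every $\chi$. By (R1), $g_j$ is bounded below and has bounded derivatives. Hence $\chi=(K_h*\varphi)/(K_h*g_j)$ satisfies
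$$\|\chi\|_{C^2}\le C\|\varphi\|_{C^2},\qquad\|\chi-\varphi/g_j\|_\infty\le Ch^2\|\varphi\|_{C^2},$$
and the inequality in (8) follows.

By (2), $\langle w_j,\varphi\rangle$ equals $(A_j\varphi)(Y_j)$ up to a factor independent of $\varphi$. We may therefore take
$$\Delta_k(\vartheta)=\sum_{j\le k}d_j(\vartheta),\qquad d_j(\vartheta)=\log\frac{(A_j\Psi_{j,\vartheta})(Y_j)}{\Psi_{j,\vartheta}(Y_j)}.$$
The operator $A_j$ commutes with $\nabla$. Applying (8) to $\Psi_{j,\vartheta}$ and its first two derivatives in $\vartheta$ gives, for small $h$,
$$|\nabla d_j|+|\nabla^2d_j|\le Ch^2.$$
This proves the first half of (6). It also shows that the martingale part of $\nabla\Delta_k(\theta)$ has norm at most $Ch^2\sqrt k$.

It remains to bound the drift. Write $\Psi$ and $\nabla\Psi$ for the values at $(j,\theta)$. The second identity in (8) gives
$$\mathbb E_\theta[\nabla d_j(\theta)\,|\,Y_{1:j-1}]=\int\Big(\Psi\,\frac{A_j\nabla\Psi}{A_j\Psi}-\nabla\Psi\Big)dy=\int(\Psi-A_j\Psi)\,\frac{A_j\nabla\Psi}{A_j\Psi}\,dy.$$
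The first identity gives $\Psi-A_j\Psi=(\mathrm{Id}-A_j)(\Psi-g_j)$. By (R1) and the definition of $g_j$, we have $\|\Psi-g_j\|_{C^2}\le Cr_{j-1}$. The drift at step $j$ is thus at most $Ch^2r_{j-1}$ in modulus. So (6) holds with $\delta=Ch^2$, and Lemma 2 concludes the proof in all three cases. ∎

## VI. BEARINGS WITH VON MISES NOISE: LOWER BOUNDS

Suppose that $q$ bearings are measured at each time, each with an unknown mean direction and an unknown noise level. We take $p=2q$, a uniform prior, and
$$\Psi_\vartheta(y)=e^{\vartheta\cdot t(y)-\Lambda(\vartheta)},\qquad t(y)=(\cos y_1,\sin y_1,\dots,\cos y_q,\sin y_q),\tag{9}$$
where $\Lambda$ is the log-normalizing constant. This model is static. It is regular because $\nabla^2\Lambda$ is uniformly positive definite on $\Theta$.

*Theorem 4:* In model (9) there is $c>0$, depending only on $q$, such that the following hold for every $\varepsilon\in(0,1]$.

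- (i) Let $k\ge1$ and let $w_1,\dots,w_k$ be arbitrary random pdf's, which may depend on the model and on all the observations. Suppose that, with probability at least $1/2$, at least half of them satisfy $e(w_j)\ge\varepsilon$. Then
$$\mathcal E_k(\pi^w)\ge c\,\varepsilon^{2/q}.$$
The same holds for the normalized geometric mean of $\pi_k^w$ and any other weighted filter.
- (ii) For every calibrated fixed rule with $\mathbb P(e(w)\ge\varepsilon)\ge1/2$, where $w$ is as in Section IV,
$$\liminf_{k\to\infty}\mathcal E_k(\pi^w)\ge c\,\varepsilon^{1/q}.$$

By (3), the three $L^1$ bounds of Theorem 3 are therefore of the exact order. By Theorem 1, part (ii) covers every fixed rule with this effective sample fraction that does not fail.

*Proof of Theorem 4:* We begin with two estimates.

*Spread of a weight.* Let $v_l(w,\vartheta)$ be the variance of $t_l$ under the pdf proportional to $w\Psi_\vartheta$. Then
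$$v_l(w,\vartheta)\ge c\,v_l(w,0),\qquad\sum_lv_l(w,0)\ge c\,e(w)^{2/q}.\tag{10}$$
The first inequality holds because this pdf is at least $cw$. For the second, call the sum $v$. The set $\{|t-\langle w,t\rangle|^2\le2v\}$ has $w$-mass at least $1/2$. It lies in a product of $q$ arcs of length at most $C\sqrt v$. The Cauchy–Schwarz inequality gives $1/4\le Cv^{q/2}\langle w,w\rangle$.

*From log-ratios to $L^1$ distance.* Extend $\pi_k$ by zero outside $\Theta$. For $u\in\mathbb R^p$,
$$\mathbb E\|\pi_k(\cdot+u)-\pi_k\|_1=\iint\big|(\rho e^{\ell_k})(\vartheta+u)-(\rho e^{\ell_k})(\vartheta)\big|\,d\vartheta\,dy_{1:k}\le C\sqrt k\,|u|.$$
Indeed, the points where only one of $\vartheta,\vartheta+u$ lies in $\Theta$ contribute at most $C|u|$, and Pinsker's inequality handles the rest.

Let $u_l$ be the vector of length $\eta/\sqrt k$ along axis $l$. For a small constant $\eta>0$, Markov's inequality shows that the event
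$$\Omega_k=\Big\{\max_l\|\pi_k(\cdot+u_l)-\pi_k\|_1\le1/4\Big\}$$
has probability at least $3/4$. On $\Omega_k$, the function
$$\omega_l(\vartheta)=\min\{\pi_k(\vartheta-u_l),\pi_k(\vartheta),\pi_k(\vartheta+u_l)\}$$
has integral at least $1/2$.

Let $\tilde\pi=\pi_ke^\Delta$ be a pdf. Suppose that, for some $l$, $\Delta$ oscillates by at least $b$ on every triple $\{\vartheta-u_l,\vartheta,\vartheta+u_l\}\subset\Theta$. Then $|e^\Delta-1|\ge1-e^{-b/2}$ at one point of each triple. Summing over the three points and integrating against $\omega_l$ gives
$$\|\tilde\pi-\pi_k\|_1\ge(1-e^{-b/2})/6\quad\text{on }\Omega_k.\tag{11}$$

*Part (i).* Here
$$\Delta(\vartheta)=\log\frac{\pi_k^w}{\pi_k}(\vartheta)=\text{const}+\sum_{j\le k}\log\int w_j(y)\,e^{\vartheta\cdot(t(y)-t(Y_j))}\,dy,$$
so $\partial_l^2\Delta=\sum_jv_l(w_j,\vartheta)\ge0$. On the event of the hypothesis, (10) provides an index $l$ with $\partial_l^2\Delta\ge ck\varepsilon^{2/q}$ throughout $\Theta$. The second difference of $\Delta$ on each triple is then at least $c\eta^2\varepsilon^{2/q}$, and its oscillation is at least half of that.

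This event meets $\Omega_k$ with probability at least $1/4$, so (11) proves the bound. For a geometric mean, the second derivative is the average of two nonnegative terms, and the same argument applies.

*Part (ii).* Given $\theta$, the pairs $(Y_j,w_j)$ are i.i.d. By calibration, the conditional pdf of $Y_j$ given $(\theta,w_j)$ is proportional to $w_j\Psi_\theta$. Draw conditionally independent copies $Y_j'$ from these laws, and let $\pi_k'$ be the exact posterior computed from $Y'_{1:k}$.

The pairs $(Y_{1:k},w_{1:k})$ and $(Y'_{1:k},w_{1:k})$ have the same law, and $\pi_k^w$ depends only on $w_{1:k}$. By the triangle inequality,
$$2\,\mathcal E_k(\pi^w)\ge\mathbb E\|\pi_k'-\pi_k\|_1.$$
Moreover,
$$\log(\pi_k'/\pi_k)=\text{const}+\vartheta\cdot S_k,\qquad S_k=\sum_{j\le k}\big(t(Y_j')-t(Y_j)\big).$$
Given $\theta$, the summands are i.i.d., bounded and centered. Their $l$-th coordinate has variance
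$$2\,\mathbb E_\theta v_l(w_1,\theta)\ge c\,\mathbb E\,v_l(w,0).$$
By (10), this is at least $c\varepsilon^{2/q}$ for some $l$ that does not depend on $\theta$. The central limit theorem and Fatou's lemma give a constant $c'>0$ such that
$$\liminf_k\mathbb P\big(|S_{k,l}|\ge c'\sqrt k\,\varepsilon^{1/q}\big)\ge3/4.$$
On this event the log-ratio oscillates by at least $2\eta c'\varepsilon^{1/q}$ on each triple. Intersecting with $\Omega_k$ and applying (11) completes the proof. ∎

## VII. CONCLUSION

For regular models and an effective sample fraction of order $h^q$, the infinite-particle error has three regimes. With the weights of [2], and with any other uncalibrated fixed rule, it tends to the maximal value $2$ in some model. With calibrated fixed rules, the best order that holds for all times is $h$. With the antithetic filter, and with the balanced filter in static models, it is $h^2$, and no choice of nonnegative weights in (1) improves this order.

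The lower bounds do not exclude other post-processing, such as extrapolation in $h$. The upper bounds do not say how many particles are needed at time $k$, and we do not claim that they cover the moving-target scenario of [2]. We also leave open whether a single simulation-only filter as simple as Table I attains the order $h^2$ when the hidden state has memory.
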